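# A Short Proof of Signal Recovery with Non-Expansive Generative Network Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cocola proved that subgradient descent with a sign flip recovers a signal in the range of a deep Gaussian ReLU network from few noisy linear measurements, even when some layers are contractive. That proof rests on the uniform concentration of a discontinuous matrix-valued function and on a separate analysis of the expected gradient field. We give a short, self-contained proof that needs neither. We use one property of the weights: each layer reproduces the arc-cosine kernel on certain low-dimensional subspaces. This follows from an ordinary net argument. An entrywise inequality then shows that the loss behaves like a quadratic minus a convex function, and convergence follows from a descent inequality. The proof also lowers the powers of the depth in the hypotheses from 90 and 42 to 26 and 12.

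## 1 Introduction

In compressed sensing, an unknown signal $y_\star\in\mathbb R^n$ has to be reconstructed from
$$b=Ay_\star+\eta\in\mathbb R^m,$$
where the matrix $A$ is known, $\eta$ is noise and $m<n$. Bora et al. [1] proposed to model the signal as an output $y_\star=G(x_\star)$ of a generative network $G:\mathbb R^k\to\mathbb R^n$, and to minimize
$$f(x)=\tfrac12\|b-AG(x)\|^2. \tag{1}$$
This loss is neither convex nor smooth, so the success of gradient methods calls for an explanation.

Hand and Voroninski [11] gave one for networks
$$G(x)=\sigma(W_d\cdots\sigma(W_2\,\sigma(W_1x))),\qquad \sigma(s)=\max(s,0), \tag{2}$$
with Gaussian weights $W_i\in\mathbb R^{n_i\times n_{i-1}}$, where $n_0=k$ and $n_d=n$. For widths $n_i\ge n_{i-1}\log n_{i-1}\cdot\mathrm{poly}(d)$, they showed that $f$ has descent directions away from $x_\star$ and from one negative multiple of it. Their tool was a uniform matrix concentration property, the Weight Distribution Condition (WDC). Under the same condition, Huang et al. [13] proved that subgradient descent with a sign flip converges. Daskalakis et al. [7] then removed the logarithm from the widths.

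Contractive layers were first handled by Joshi et al. [14, 15], with a different algorithm and with $n_i\gtrsim5^ik$ and $m\gtrsim 2^dk$. Cocola [4] showed that, up to logarithms,
$$n_i\ge k\cdot\mathrm{poly}(d),\qquad m\ge k\cdot\mathrm{poly}(d)$$
suffice for the algorithm of [13]. The proof has three stages.

1. A range restricted form of the WDC, the R2WDC, is established by a tessellation argument adapted from [10].
2. The estimates of [11, 13], which compare subgradients with an explicit vector field, are derived again from the R2WDC.
3. The convergence proof of [13] is invoked. It bounds the Lipschitz constant of that field away from the origin, keeps the iterates at a distance from the origin, locates the approximate zeros of the field using [12], and compares the loss near them.

Later work on Langevin sampling [6] and on the stability of inversion [16] continues to use the WDC or the R2WDC.

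### 1.1 Our contributions

We give a new proof of the main theorem of [4] that replaces all three stages.

**Theorem 1.1** (Informal version of Theorem 5.4). *Let $A$ and the weights be independent Gaussian matrices. Suppose that $m$ and all the $n_i$ are at least $k\cdot\mathrm{poly}(d)$ up to logarithms, and that the noise is small enough. Then, with high probability, Algorithm 1 recovers $y_\star$ from every nonzero starting point, with error*
$$O\Big(\sqrt{\tfrac km\log\big(5\textstyle\prod_i \frac{en_i}{k}\big)}\;\|\eta\|\Big).$$

Theorem 5.4 contains [4, Theorem 5.4], including its iteration count, rate and probability, once two scaling misprints in that statement are corrected (Remark 2). Apart from the arc-cosine formula, the proof uses only the five textbook facts listed in Appendix B. Two ideas make it short.

**Only values of the layers need to concentrate.** We ask that $\langle\sigma(Wp),\sigma(Wq)\rangle$ be close to its mean. This is a Lipschitz function of $p$ and $q$, so a fixed net suffices. What we need about activation patterns then follows deterministically from one finite difference.

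**A one-sided bound replaces the expected gradient.** Zeroing some entries of a vector gives a vector that is entrywise at most its positive part. This fact passes through all the layers and yields a subgradient inequality, from which we get both descent and a lower bound on the subgradients. We never compute the expected gradient or locate the spurious critical point.

We know of no earlier use of these two arguments for this problem. The following ingredients are borrowed.

- The algorithm, the division into a global and a local phase, and the form of the local estimate (13) are from [13]. So is the observation on sign changes in Lemma C.1.
- Counting linear pieces and conditioning on earlier layers follow [1, 11, 14, 4].
- The decay of angles in Lemma D.1 and the replacement of an indicator by a ramp go back to [11].
- The kernel is that of Cho and Saul [2], and its concentration is studied in [5, 9].
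- The descent inequality for a quadratic minus a convex function is classical [17].

### 1.2 Organization of the paper

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states a recovery theorem under deterministic conditions. Section 5 specializes it to Gaussian matrices and gives the main theorem. The remaining proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean or spectral, and $\hat x=x/\|x\|$. The symbol $O(s)$ stands for a quantity of norm at most a universal constant times $s$. "Small" means below a suitable universal constant.

Let $G_j$ be the network formed by the first $j$ layers, with $G_0(x)=x$. Put $W_{+,r}=\mathrm{diag}(Wr>0)\,W$ and
$$\Lambda_{0,x}=I_k,\qquad \Lambda_{j,x}=(W_j)_{+,G_{j-1}(x)}\,\Lambda_{j-1,x},\qquad \Lambda_x=\Lambda_{d,x}.$$
Then $G_j(x)=\Lambda_{j,x}x$. We work on the finite families of subspaces
$$\mathcal E_j=\{\mathrm{range}\,\Lambda_{j,x}+\mathrm{range}\,\Lambda_{j,y}\;:\;x,y\in\mathbb R^k\}.$$
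Their members have dimension at most $2k$.

Define $\phi:[-1,1]\to[0,1]$ by
$$\phi(\cos\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi},\qquad\text{so that}\qquad \phi'(\cos\theta)=1-\frac\theta\pi\qquad(0\le\theta\le\pi). \tag{3}$$
Let $\phi_j$ be its $j$-fold composition. Set $\Phi_j(p,q)=\|p\|\|q\|\,\phi_j(\langle\hat p,\hat q\rangle)$, with value $0$ if $p$ or $q$ vanishes. For a standard Gaussian vector $w$, the arc-cosine formula [2] reads
$$\Phi_1(p,q)=2\,\mathbb E\,\sigma(\langle w,p\rangle)\,\sigma(\langle w,q\rangle). \tag{4}$$
The function $\phi$ is increasing and $1$-Lipschitz, with $\phi(-1)=0$, $\phi(0)=1/\pi$ and $\phi(1)=1$. Hence $\phi(\rho)\ge\rho$, and
$$\max\{\rho,1/\pi\}\le\phi_d(\rho)\le1\qquad\text{for } d\ge2. \tag{5}$$

## 3 Problem statement and recovery algorithm

> **Compressed sensing with a generative prior.**
> *Known:* a network $G$ as in (2), a matrix $A$, and $b=AG(x_\star)+\eta$.
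> *Unknown:* $x_\star\ne0$ and $\eta$.
> *Goal:* approximate $y_\star=G(x_\star)$.

We write $\partial f(x)$ for the Clarke subdifferential of (1). It is the convex hull of the limits of $\nabla f(x_p)$ along sequences $x_p\to x$ of points of differentiability.

> **Algorithm 1** (Huang et al. [13]). Choose $x_0\neq0$ and a step size $\alpha>0$. For $t=0,1,\dots$:
> 1. Set $\tilde x_t=-x_t$ if $f(-x_t)<f(x_t)$, and $\tilde x_t=x_t$ otherwise.
> 2. Pick any $v_t\in\partial f(\tilde x_t)$ and set $x_{t+1}=\tilde x_t-\alpha v_t$.

## 4 Recovery guarantees under deterministic conditions

In this section the layers are scaled to preserve norms, which corresponds to weights of variance $2/n_i$. Section 5 returns to the scaling of [4].

The first condition is a subspace version of the range restricted isometry condition of [11].

**Definition 4.1** (SIC). The matrix $A$ satisfies the *Subspace Isometry Condition* with constant $\gamma$ if
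$$|\langle Ap,Aq\rangle-\langle p,q\rangle|\le\gamma\|p\|\|q\|\qquad\text{for all }E\in\mathcal E_d\text{ and }p,q\in E.$$

The second takes the place of the R2WDC.

**Definition 4.2** (KC). A matrix $W$ satisfies the *Kernel Condition* with constant $\epsilon$ on a subspace $E$ if
$$|\langle\sigma(Wp),\sigma(Wq)\rangle-\Phi_1(p,q)|\le\epsilon\|p\|\|q\|\qquad\text{for all }p,q\in E. \tag{6}$$
The network $G$ satisfies the KC if each $W_j$ satisfies it on every $E\in\mathcal E_{j-1}$.

**Theorem 4.3.** *There is a universal $c_0>0$ with the following property. Let $d\ge2$, $\|x_\star\|=1$ and $0<\alpha\le1/2$. Suppose that $G$ satisfies the KC with constant $\epsilon>0$, that $A$ satisfies the SIC with constant $\sqrt\epsilon$, and that $\|\Lambda_x^TA^T\eta\|\le\nu$ for all $x$. Suppose also that*
$$\delta:=d\sqrt\epsilon+\nu\le c_0\,\alpha\,d^{-10}. \tag{7}$$
*Then for every $x_0\ne0$ and every $\lambda>0$ there is an integer $T=O\big((d^{10}+\lambda^{-2})f(x_0)/\alpha\big)$ such that*
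$$\|x_T-x_\star\|\le\lambda+\tfrac{16}7\nu,\qquad \|x_t-x_\star\|\le\big(1-\tfrac78\alpha\big)^{t-T}\|x_T-x_\star\|+\tfrac87\nu\quad(t\ge T).$$

### 4.1 Global landscape analysis via the KC

Entrywise, $W_{+,r}u\le\sigma(Wu)$ and $\sigma(Ws)\ge0$. Therefore
$$\langle W_{+,r}u,\sigma(Ws)\rangle\le\langle\sigma(Wu),\sigma(Ws)\rangle,\qquad\text{with equality if }u=r. \tag{8}$$
The left side depends on an activation pattern, while the right side is controlled by the KC. Because $\phi$ is increasing, (8) can be iterated through the layers. This gives (10) and (11) below, where
$$\Psi(z):=\Phi_d(z,x_\star).$$

**Proposition 4.4.** *There is a universal $c_1\in(0,1]$ such that the following holds with $\beta=c_1d^{-2}$. Assume the hypotheses of Theorem 4.3, with $\delta\le\beta$ in place of (7). Then for all $x\ne0$, $v\in\partial f(x)$ and $z\in\mathbb R^k$,*
$$f(z)=f(0)+\tfrac12\|z\|^2-\Psi(z)+O(\delta)(1+\|z\|)^2, \tag{9}$$
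$$\langle x-v,z\rangle\le\Psi(z)+O(\delta)(1+\|x\|)\|z\|, \tag{10}$$
$$\langle x-v,\hat x\rangle=\Psi(\hat x)+O(\delta)(1+\|x\|), \tag{11}$$
$$\|v\|\le2\sqrt{f(x)}. \tag{12}$$
*If moreover $\|x-x_\star\|<\beta$, then*
$$\|v-(x-x_\star)\|\le\tfrac18\|x-x_\star\|+\nu. \tag{13}$$

Without their error terms, (10) and (11) would say that $x-v$ is a subgradient of $\Psi$ at $x$ in the sense of convex analysis. For a quadratic minus a convex function, a gradient step decreases the value whether or not the gradient is Lipschitz. Appendix D turns this into a fixed decrease of $f$ at every step taken outside the ball of radius $\beta$ around $x_\star$. Inside that ball, (13) gives a contraction.

## 5 Recovery guarantees under probabilistic assumptions

The probabilistic model is that of [4], with the dependence on $\epsilon\in(0,1)$ made explicit. Below, $C_0$ is a large universal constant and $c$ is a small positive one.

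**Assumptions A.** The matrix $A$ is independent of the weights and has i.i.d. $\mathcal N(0,1/m)$ entries, and
$$m\ge C_0\,\epsilon^{-1}\,k\log\prod_{i=1}^d\frac{en_i}k.$$

**Assumptions B.** The $W_j$ are independent, and $W_j$ has i.i.d. $\mathcal N(0,1/n_j)$ entries. With $C_\epsilon=C_0\epsilon^{-2}\log(e/\epsilon)$,
$$n_1\ge C_\epsilon k,\qquad n_j\ge C_\epsilon\,k\log\prod_{i=1}^{j-1}\frac{en_i}k\quad(2\le j\le d).$$

**Assumption C.** The noise $\eta$ is independent of $(A,W_1,\dots,W_d)$.

The next three lemmas are stated under these assumptions, with $d\ge2$. Put
$$L=k\log\Big(5\prod_{i=1}^d\frac{en_i}k\Big),\qquad\omega=\sqrt{L/m}.$$

**Lemma 5.1.** *With probability at least $1-2e^{-c\epsilon m}$, the matrix $A$ satisfies the SIC with constant $\sqrt\epsilon$.*

**Lemma 5.2.** *With probability at least $1-3\sum_{j=1}^de^{-c\epsilon^2n_j}$, the network with weights $\sqrt2\,W_j$ satisfies the KC with constant $\epsilon$.*

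**Lemma 5.3.** *With probability at least $1-e^{-L/2}$, we have $\|\Lambda_x^TA^T\eta\|\le3\omega\|\eta\|\,\|\Lambda_x\|$ for all $x$.*

**Theorem 5.4.** *Fix $K_3\in(0,2]$. There are positive constants $K_1,K_2,K_4$, depending only on $K_3$, for which the following holds. Let $d\ge2$, let Assumptions A, B and C hold, and suppose that*
$$\epsilon<\frac{K_1}{d^{26}},\qquad\omega\|\eta\|\le\frac{K_2\|x_\star\|}{d^{12}\,2^{d/2}}.$$
*Run Algorithm 1 with $\alpha=K_32^d/d^2$, and put $C=1-\frac78\frac{\alpha}{2^d}$. With probability at least*
$$1-3\sum_{j=1}^de^{-c\epsilon^2n_j}-2e^{-c\epsilon m}-e^{-L/2}, \tag{14}$$
*for every $x_0\ne0$ there is $T\le\dfrac{K_4f(x_0)2^d}{d^4\epsilon\|x_\star\|^2}$ such that*
$$\|x_T-x_\star\|\le d^3\sqrt\epsilon\,\|x_\star\|+10\cdot2^{d/2}\omega\|\eta\|,$$
*and, for all $t\ge T$,*
$$\|x_{t+1}-x_\star\|\le C^{t+1-T}\|x_T-x_\star\|+5\cdot2^{d/2}\omega\|\eta\|,$$
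$$\|G(x_{t+1})-y_\star\|\le\frac{1.2}{2^{d/2}}\,C^{t+1-T}\|x_T-x_\star\|+6\,\omega\|\eta\|.$$

*Proof.* Rescale the problem by
$$W_j'=\sqrt2\,W_j,\qquad x'=\frac{x}{\|x_\star\|},\qquad\eta'=\frac{2^{d/2}\eta}{\|x_\star\|},\qquad\alpha'=\frac{\alpha}{2^d}=\frac{K_3}{d^2}\le\frac12.$$
The new network is $2^{d/2}G$ and the new loss is $2^df/\|x_\star\|^2$. The new iterates are $x_t/\|x_\star\|$. The subspaces in $\mathcal E_j$ do not change.

The events of Lemmas 5.1–5.3 hold together with probability at least (14). On them, Proposition C.2(i) shows that the new network is $1.2$-Lipschitz and that its matrices $\Lambda_x$ have norm at most $1.2$. We may therefore take $\nu=4\omega\|\eta'\|$. Then $\delta\le(\sqrt{K_1}+4K_2)d^{-12}$, so (7) holds if $K_1$ and $K_2$ are small in terms of $K_3$.

Apply Theorem 4.3 with $\lambda=d^3\sqrt\epsilon$. Since $\lambda^{-2}\ge d^{10}$, it gives the stated bound on $T$. Undoing the scaling gives the first two error bounds, and the Lipschitz bound gives the third. ∎

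**Remark 1.** Theorem 5.4 of [4] assumes $\epsilon<K_1d^{-90}$ and has $d^{42}$ in the noise hypothesis. Its bound on $\|x_T-x_\star\|$ has factors $d^9$ and $d^6$ where ours has $d^3$ and $1$. Its failure probability is of the form in (14), with further prefactors $(en_1/k)^{2k}$ and $(en_j/(k+1))^{4k}$. On each count, the statement above is at least as strong.

**Remark 2.** We have corrected two scalings in the arXiv statement of [4, Theorem 5.4].

First, the bound on $T$ is printed there with $\|x_\star\|$ in the denominator. Multiplying $x_0$, $x_\star$ and $\eta$ by a common factor only rescales the iterates, so it must be $\|x_\star\|^2$, as in [4, Theorem 4.4].

Second, the $\omega$ printed there is a constant times $2^{-d/2}$ times ours. That factor accounts for $\|\Lambda_x\|$ in the noise lemma of [4], but the theorem then counts it a second time. Read literally, the theorem would give a limiting error $O(2^{-d/2}\sqrt{L/m}\,\|\eta\|)$, which is false for large $d$ and widths $k\cdot\mathrm{poly}(d)$. Indeed, $G$ is almost surely linear near $x_\star$, and for small enough noise the iterates converge to the least-squares fit on that piece. The error of this fit is comparable to the projection of $\eta$ onto a random $k$-dimensional subspace of $\mathbb R^m$, which has size about $\sqrt{k/m}\,\|\eta\|$. Our normalization agrees with the rate announced in [4, Theorem 1.1].

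Because the proof bypasses the R2WDC, it does not reprove the statements in [4] about that condition, or the extensions there to other inverse problems. We have not optimized the powers of $d$.

# Appendix

## A Roadmap

Appendix B lists the results we quote. Appendix C derives Proposition 4.4 from the KC, and Appendix D deduces Theorem 4.3. Appendix E proves the three probabilistic lemmas.

## B Standard facts

**(F1) Bernstein's inequality** [18, §2.8]. If $X_1,\dots,X_n$ are i.i.d. with $\mathbb Ee^{|X_1|/6}\le2$, then $\mathbb P(|n^{-1}\sum_i X_i-\mathbb EX_1|>s)\le2e^{-cs^2n}$ for $0<s\le1$.

**(F2) Gaussian matrices** [8, Theorem II.13]. Let $M$ be a $p\times q$ standard Gaussian matrix with $p\ge q$, and let $s>0$. Each of the events $s_{\max}(M)>\sqrt p+\sqrt q+s$ and $s_{\min}(M)<\sqrt p-\sqrt q-s$ has probability at most $e^{-s^2/2}$.

**(F3) Nets** [18, §4.2]. The unit sphere of an $\ell$-dimensional Euclidean space has an $s$-net with at most $(1+2/s)^\ell$ points.

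**(F4) Sign patterns** [18, §8.3]. For $M\in\mathbb R^{n\times k}$ with $n\ge k$, the matrix $\mathrm{diag}(Mx>0)$ takes at most $(en/k)^k$ values as $x$ ranges over $\mathbb R^k$. This is the Sauer–Shelah lemma for homogeneous half-spaces, whose VC dimension is $k$.

**(F5) Subdifferentials** [3, Theorem 2.5.1]. For a locally Lipschitz function, the subdifferential is unchanged if the sequences in its definition are required to avoid a given null set.

## C Consequences of the KC

**Lemma C.1** (One layer). *Let $W$ satisfy the KC on $E$ with constant $\epsilon\le1/4$. Let $r,s,u\in E$ with $r\ne0$. Then*
$$\big|\,\|W_{+,r}u\|^2-\|u\|^2\big|\le14\sqrt\epsilon\,\|u\|^2. \tag{15}$$
*If $\sqrt\epsilon\le\tau\le1/2$ and $\|r-s\|\le\tau\|r\|$, then also*
$$\|W_{+,r}s-\sigma(Ws)\|^2\le26\,\tau\,\|r-s\|^2. \tag{16}$$

*Proof.* By homogeneity, take $\|r\|=\|u\|=1$. Put $a=Wr$ and $h=Wu$. By (6), $\|h\|^2=\|\sigma(Wu)\|^2+\|\sigma(-Wu)\|^2\ge2-2\epsilon$. We claim that, for $\sqrt\epsilon\le\tau\le1/2$,
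$$S_\pm:=\sum_ih_i^2\,\mathbf 1\{\pm a_i\ge-\tau|h_i|\}\le1+12\tau. \tag{17}$$
Since $r$ may be replaced by $-r$, it is enough to treat $S_+$. Consider the ramp
$$H(\xi,\zeta)=\frac{|\zeta|}\tau\big[\sigma(\xi+2\tau|\zeta|)-\sigma(\xi+\tau|\zeta|)\big]=\frac1\tau\sum_\pm\sigma(\pm\zeta)\big[\sigma(\xi\pm2\tau\zeta)-\sigma(\xi\pm\tau\zeta)\big].$$
The first expression shows that
$$\zeta^2\mathbf 1\{\xi\ge-\tau|\zeta|\}\le H(\xi,\zeta)\le\zeta^2\mathbf 1\{\xi\ge-2\tau|\zeta|\}.$$
The second shows that $\tau\sum_iH(a_i,h_i)$ is a signed sum of four terms $\langle\sigma(Wp),\sigma(Wq)\rangle$ with $p,q\in E$, $\|p\|\le2$ and $\|q\|=1$. Let $(\xi,\zeta)=(\langle w,r\rangle,\langle w,u\rangle)$ with $w$ standard Gaussian. By (6) and (4),
$$S_+\le2\,\mathbb E\,\zeta^2\mathbf 1\{\xi\ge-2\tau|\zeta|\}+\frac{8\epsilon}\tau=1+\mathbb E\,\zeta^2\mathbf 1\{|\xi|\le2\tau|\zeta|\}+\frac{8\epsilon}\tau,$$
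where the equality uses the symmetry $w\mapsto-w$. In polar coordinates, $\xi=R\cos\psi$ and $|\zeta|\le R$, with $\mathbb ER^2=2$ and $\psi$ uniform and independent of $R$. So the last expectation is at most $2\,\mathbb P(|\cos\psi|\le2\tau)\le4\tau$. As $\epsilon\le\tau^2$, this proves (17).

Now $\|h\|^2-S_-\le\|W_{+,r}u\|^2\le S_+$. Taking $\tau=\sqrt\epsilon$ gives (15).

For (16), assume $s\neq r$ and take $u=(r-s)/\|r-s\|$. The $i$-th entry of $W_{+,r}s-\sigma(Ws)$ vanishes unless exactly one of $(Wr)_i$ and $(Ws)_i$ is positive. In that case its modulus is $|(Ws)_i|$, and both $|(Ws)_i|$ and $|a_i|$ are at most $\|r-s\|\,|h_i|$. Hence
$$\frac{\|W_{+,r}s-\sigma(Ws)\|^2}{\|r-s\|^2}\le\sum_ih_i^2\,\mathbf 1\{|a_i|\le\tau|h_i|\}=S_++S_--\|h\|^2\le26\tau.\qquad∎$$

**Proposition C.2** (All layers). *Let $G$ satisfy the KC with $d\sqrt\epsilon$ small. Let $x,y\ne0$ and $z\in\mathbb R^k$.*

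*(i) For $j\le d$, we have $\Lambda_{j,x}^T\Lambda_{j,x}=I_k+O(d\sqrt\epsilon)$. In particular $0.9\|z\|\le\|\Lambda_{j,x}z\|\le1.2\|z\|$, and $G_j$ is $1.2$-Lipschitz.*

*(ii) We have*
$$\langle\Lambda_xz,G(y)\rangle\le\Phi_d(z,y)+O(d\sqrt\epsilon)\|z\|\|y\|,\qquad\langle G(x),G(y)\rangle=\Phi_d(x,y)+O(d\sqrt\epsilon)\|x\|\|y\|.$$

*(iii) If $\sqrt\epsilon\le\tau\le1/4$ and $\|x-y\|\le\tau\|y\|$, then $\|\Lambda_xy-G(y)\|=O(d\sqrt\tau)\|x-y\|$.*

*Proof.* At layer $j$, write $W=W_j$, $r=G_{j-1}(x)$, $s=G_{j-1}(y)$ and $u=\Lambda_{j-1,x}z$. These three vectors lie in $E=\mathrm{range}\,\Lambda_{j-1,x}+\mathrm{range}\,\Lambda_{j-1,y}\in\mathcal E_{j-1}$.

(i) By induction on $j$, we have $r\ne0$, and (15) shows that $\|\Lambda_{j,x}z\|^2$ lies between $(1-14\sqrt\epsilon)^j\|z\|^2$ and $(1+14\sqrt\epsilon)^j\|z\|^2$. The Lipschitz bound follows because $G_j$ is continuous and piecewise linear, with pieces $\Lambda_{j,x}$.

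(ii) Assume $z\ne0$, and let $\rho_j$ be the cosine of the angle between $\Lambda_{j,x}z=W_{+,r}u$ and $G_j(y)=W_{+,s}s$. By (8) and (6), their inner product is at most $(\phi(\rho_{j-1})+\epsilon)\|u\|\|s\|$. By (15), the product of their norms is $(1+O(\sqrt\epsilon))\|u\|\|s\|$. Thus
$$\rho_j\le\phi(\rho_{j-1})+O(\sqrt\epsilon).$$
As $\phi$ is increasing and $1$-Lipschitz, $\rho_d\le\phi_d(\rho_0)+O(d\sqrt\epsilon)$. If $z=x$, then $u=r$ and (8) is an equality, so these bounds are two-sided. Multiply by the norms and use (i).

(iii) Let $e_j=\Lambda_{j,x}y-G_j(y)$. Then $e_0=0$, $e_{j-1}\in E$, and
$$e_j=W_{+,r}e_{j-1}+\big(W_{+,r}s-\sigma(Ws)\big).$$
By (i), $\|r-s\|\le1.2\|x-y\|\le2\tau\|r\|$. So (15), and (16) with $2\tau$ in place of $\tau$, give
$$\|e_j\|\le(1+7\sqrt\epsilon)\|e_{j-1}\|+O(\sqrt\tau)\|x-y\|.$$
Iterating over $j\le d$ proves the claim. ∎

*Proof of Proposition 4.4.* Since $\delta\le\beta$, we have $\sqrt\epsilon\le\beta$, and $d\sqrt\epsilon$ is small when $c_1$ is small. For (9), expand
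$$f(z)-f(0)=\tfrac12\|AG(z)\|^2-\langle AG(z),AG(x_\star)\rangle-\langle z,\Lambda_z^TA^T\eta\rangle,$$
and apply the SIC, the noise bound and Proposition C.2(i)–(ii).

Off a finite union of hyperplanes, $\Lambda_x$ is locally constant, so $\nabla f(x)$ equals
$$v_x:=\Lambda_x^TA^T(AG(x)-b).$$
Each of (10)–(13) is a convex constraint on $v$ that is preserved under limits in $(x,v)$. By (F5), it is enough to prove them for $v=v_x$.

The SIC and Proposition C.2(i) give $\|A\Lambda_x\|\le\sqrt2$, which proves (12). They also give
$$v_x=\Lambda_x^T\big(G(x)-G(x_\star)\big)+O(\sqrt\epsilon)\|x-x_\star\|-\Lambda_x^TA^T\eta. \tag{18}$$
Since $\Lambda_x^TG(x)=x+O(d\sqrt\epsilon)\|x\|$, it follows that
$$x-v_x=\Lambda_x^TG(x_\star)+O(\delta)(1+\|x\|).$$
Now (10) and (11) follow from Proposition C.2(ii).

Finally, let $\|x-x_\star\|<\beta$. Proposition C.2(iii) with $\tau=\beta$ gives
$$G(x)-G(x_\star)=\Lambda_x(x-x_\star)+O(d\sqrt\beta)\|x-x_\star\|.$$
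By (18) and Proposition C.2(i), $\|v_x-(x-x_\star)\|\le O(d\sqrt\beta)\|x-x_\star\|+\nu$. As $d\sqrt\beta=\sqrt{c_1}$, a small $c_1$ gives (13). ∎

## D Proof of Theorem 4.3

We need one quantitative fact about the iterated kernel.

**Lemma D.1.** *For $0\le\theta\le\pi$, we have $\phi_d'(\cos\theta)\ge(1-\theta/\pi)\,d^{-3}$.*

*Proof.* The case $\theta=0$ is clear. Otherwise define $\theta_j\in(0,\pi]$ by $\cos\theta_j=\phi_j(\cos\theta)$. This sequence is nonincreasing and $\theta_1\le\pi/2$. For $j\ge1$, formula (3) and the concavity of the sine give
$$(\theta_j-\theta_{j+1})\sin\theta_j\ge\cos\theta_{j+1}-\cos\theta_j=\frac1\pi\int_0^{\theta_j}s\sin s\,ds\ge\frac{\theta_j^2\sin\theta_j}{3\pi}.$$
Hence $1/\theta_{j+1}\ge1/\theta_j+1/(3\pi)$, and so $\theta_j\le3\pi/(j+5)$. By the chain rule,
$$\phi_d'(\cos\theta)\ge\Big(1-\frac\theta\pi\Big)\prod_{j=1}^{d-1}\frac{j+2}{j+5}=\Big(1-\frac\theta\pi\Big)\frac{3\cdot4\cdot5}{(d+2)(d+3)(d+4)}\ge\Big(1-\frac\theta\pi\Big)d^{-3}.\qquad∎$$

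For the rest of this appendix, assume the hypotheses of Theorem 4.3 and put
$$\mathcal B=\{x:\|x-x_\star\|<\beta\},\qquad\mu=c_2d^{-5}.$$
We choose $c_2$ small in terms of $c_1$, and then $c_0$ small in terms of $c_2$. No implied constant in the next three lemmas depends on these choices. By (7), $\delta$ is as small a fraction of $\alpha\mu^2$ as we wish, and Proposition 4.4 applies.

**Lemma D.2** (The sign test). *If $\|x\|\le2$ and $\langle x,x_\star\rangle\ge1/8$, then $f(-x)\ge f(x)+1/(20d^3)$.*

*Proof.* Let $\rho=\langle\hat x,x_\star\rangle$. By Lemma D.1,
$$\Psi(x)-\Psi(-x)\ge\|x\|\big(\phi_d(\rho)-\phi_d(0)\big)\ge\frac{\|x\|\rho}{2d^3}\ge\frac1{16d^3}.$$
By (9), the left side equals $f(-x)-f(x)+O(\delta)$. ∎

**Lemma D.3** (Descent). *Let $x\ne0$, $v\in\partial f(x)$ and $z=x-\alpha v$. Then $z\ne0$ and*
$$f(z)\le f(x)-\tfrac\alpha2\|v\|^2+O(\delta)(1+\|x\|)^2.$$

*Proof.* Put $g=x-v$, so that $z=(1-\alpha)x+\alpha g$. By (11) and (5),
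$$\langle z,\hat x\rangle\ge\tfrac12\|x\|+\alpha\big(1/\pi-O(\delta)(1+\|x\|)\big)>0,$$
so $z\ne0$. Apply (10) to the vector $g$ and use $\Psi(g)\le\|g\|$. This shows that $\|g\|$, and hence $\|z\|$, is $O(1+\|x\|)$. Then (10) and (11) give
$$\Psi(z)-\Psi(x)\ge\langle g,z-x\rangle-O(\delta)(1+\|x\|)^2.$$
Inserting this in (9), we get
$$f(z)-f(x)\le\langle v,z-x\rangle+\tfrac12\|z-x\|^2+O(\delta)(1+\|x\|)^2.$$
The first two terms sum to $-\alpha(1-\alpha/2)\|v\|^2$. ∎

**Lemma D.4** (Small subgradients). *Let $x\ne0$ satisfy $f(x)\le f(-x)$. If some $v\in\partial f(x)$ has $\|v\|\le\mu(1+\|x\|)$, then $x\in\mathcal B$.*

*Proof.* Let $\theta$ be the angle between $x$ and $x_\star$. By (11),
$$\|x\|=\phi_d(\cos\theta)+O(\mu)(1+\|x\|). \tag{19}$$
With (5), this gives $1/4\le\|x\|\le2$, and so $\|v\|\le3\mu$. Lemma D.2 applied to $-x$ rules out $\langle x,x_\star\rangle\le-1/8$. Hence $\theta<2\pi/3$.

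If $\theta>0$, rotate $\hat x$ away from $x_\star$ by the angle $\mu$, within the plane they span, and call the result $z$. By (10) and (11),
$$\phi_d(\cos\theta)-\phi_d(\cos(\theta+\mu))\le\langle x-v,\hat x-z\rangle+O(\delta)\le\|x\|(1-\cos\mu)+\mu\|v\|+O(\delta)=O(\mu^2).$$
On $[\theta,\theta+\mu]\subset[0,3\pi/4]$ we have $\sin s\ge\theta/4$, and Lemma D.1 gives $\phi_d'(\cos s)\ge1/(4d^3)$. So the left side is at least $\mu\theta/(16d^3)$, and $\theta=O(d^3\mu)$.

By (5) and (19), $\big|\|x\|-1\big|\le\theta+O(\mu)$. Therefore
$$\|x-x_\star\|\le\big|\|x\|-1\big|+\theta=O(d^3\mu)=O(c_2d^{-2})<\beta.\qquad∎$$

*Proof of Theorem 4.3.* By Lemma D.3, no iterate vanishes. Note that Lemma D.2 applies at every point of $\mathcal B$.

*Reaching the ball.* We claim that
$$f(x_{t+1})\le f(x_t)-\alpha\mu^2/4\qquad\text{whenever }x_t\notin\mathcal B.$$
Suppose first that $\tilde x_t\notin\mathcal B$. Then $\|v_t\|>\mu(1+\|\tilde x_t\|)$ by Lemma D.4, and the claim follows from Lemma D.3 and $f(\tilde x_t)\le f(x_t)$. Suppose instead that $\tilde x_t\in\mathcal B$, so that $x_t=-\tilde x_t$. The sign flip then lowers $f$ by at least $1/(20d^3)$, and the subgradient step raises it by at most $O(\delta)$. This proves the claim.

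Since $f\ge0$, the first time $T_0$ with $x_{T_0}\in\mathcal B$ satisfies
$$T_0\le\frac{4f(x_0)}{\alpha\mu^2}=O\Big(\frac{d^{10}f(x_0)}\alpha\Big),\qquad f(x_{T_0})\le f(x_0).$$

*Inside the ball.* Put $q=1-\frac78\alpha$. If $x_t\in\mathcal B$, then $\tilde x_t=x_t$ by Lemma D.2, and (13) gives
$$\|x_{t+1}-x_\star\|\le q\|x_t-x_\star\|+\alpha\nu.$$
As $\nu\le\frac78\beta$, the iterates stay in $\mathcal B$. Consequently
$$\|x_t-x_\star\|\le q^{t-T}\|x_T-x_\star\|+\tfrac87\nu\qquad\text{for all }t\ge T\ge T_0. \tag{20}$$

*Choice of $T$.* By (13) and (12), $\frac78\|x_{T_0}-x_\star\|\le2\sqrt{f(x_0)}+\nu$. So (20) gives, for every integer $s\ge0$,
$$\|x_{T_0+s}-x_\star\|\le3q^s\sqrt{f(x_0)}+\tfrac{16}7\nu.$$
Let $u=9f(x_0)/\lambda^2$ and $s=\lfloor2u/\alpha\rfloor$. Then $q^{2s}u\le1$. This is clear if $u\le1$, and otherwise $s\ge u/\alpha$, so that $q^{2s}\le e^{-u}$. Thus $3q^s\sqrt{f(x_0)}\le\lambda$, and $T=T_0+s$ has all the required properties. ∎

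## E Proofs of Lemmas 5.1–5.3

Assumptions B imply that $n_j\ge2k$ for all $j$. Among the points $x$ that share one value $\Lambda$ of $\Lambda_{j-1,x}$, the matrix $\Lambda_{j,x}$ is determined by $\mathrm{diag}(W_j\Lambda x>0)$. By (F4) and induction, $\Lambda_{j,x}$ takes at most
$$N_j=\prod_{i=1}^j\Big(\frac{en_i}k\Big)^k$$
values, where $N_0=1$. Hence $|\mathcal E_j|\le N_j^2$.

*Proof of Lemma 5.1.* Condition on the weights and fix $E\in\mathcal E_d$. Take $C_0\ge288$, so that $\sqrt{2k/m}\le\sqrt\epsilon/6$. By (F2), the singular values of $A|_E$ are within $\sqrt\epsilon/3$ of $1$, except with probability $2e^{-\epsilon m/72}$. Their squares are then within $\sqrt\epsilon$ of $1$, which is the SIC on $E$. Since $N_d^2\le e^{\epsilon m/144}$, a union bound finishes the proof. ∎

*Proof of Lemma 5.2.* Condition on $W_1,\dots,W_{j-1}$, fix $E\in\mathcal E_{j-1}$, and put $W=\sqrt2\,W_j$. For unit vectors $p,q\in E$, let
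$$Z(p,q)=\langle\sigma(Wp),\sigma(Wq)\rangle-\Phi_1(p,q).$$
By (4), this is a centered average of $n_j$ independent copies of $2\sigma(\xi)\sigma(\zeta)\le\xi^2+\zeta^2$, where $\xi$ and $\zeta$ are standard Gaussians. By (F1),
$$\mathbb P(|Z(p,q)|>\epsilon/2)\le2e^{-c'\epsilon^2n_j}$$
for a universal $c'\in(0,1/2]$.

By (F2), $\|W|_E\|^2\le18$ except with probability $e^{-n_j/2}$. In that case $Z$ is $19$-Lipschitz in each argument, because $\sigma$ and $\phi$ are $1$-Lipschitz. If also $|Z|\le\epsilon/2$ on all pairs from a fixed $(\epsilon/80)$-net of the unit sphere of $E$, then (6) holds on $E$.

By (F3) and a union bound, $W$ fails the KC on some $E\in\mathcal E_{j-1}$ with probability at most
$$3N_{j-1}^2\,(161/\epsilon)^{4k}\,e^{-c'\epsilon^2n_j}\le3e^{-c'\epsilon^2n_j/2}.$$
The last inequality is Assumptions B with $C_0$ large. Summing over $j$ proves the lemma. ∎

*Proof of Lemma 5.3.* Condition on the weights and on $\eta$. Then $A^T\eta\sim\mathcal N(0,\|\eta\|^2I_n/m)$. Let $P$ be the orthogonal projection onto the range of one of the at most $N_d\le e^L$ matrices $\Lambda_x$. Apply (F2) to a single column, and use $L\ge3k$. Except with probability $e^{-3L/2}$,
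$$\|PA^T\eta\|\le\big(\sqrt k+1+\sqrt{3L}\big)\frac{\|\eta\|}{\sqrt m}\le3\omega\|\eta\|.$$
Since $\Lambda_x^T=\Lambda_x^TP$, a union bound over these matrices proves the lemma. ∎
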